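# Penalized LP Scheduling and a Square-Root Law for Wireless Queues under Bounded Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract—We study wireless scheduling under arbitrary traffic that a clairvoyant scheduler could serve with buffers of size $B$ while leaving a fraction $\epsilon$ of the capacity unused. Standard arguments give queues of order $B/\epsilon$. We show that a maximum weight problem with a large convex penalty keeps every queue at $O(B\sqrt{\chi\log n/\epsilon})$ on any conflict graph with $n$ links and chromatic number $\chi$. This algorithm is centralized, and it needs an extra $n$ packets per queue if slots cannot be time-shared. For bipartite conflict graphs of maximum degree $\Delta$, we give a distributed algorithm that uses one message exchange per slot and a common random number per frame. Its time-averaged queue length per link is $O((B+\Delta)/\sqrt{\epsilon})$, independent of $n$. The exponent $1/2$ is optimal over bounded-degree graphs, even among randomized algorithms with unlimited computation. At $\epsilon=0$, the worst-case ratio between online and clairvoyant buffer sizes is $\exp(n^{1\pm o(1)})$ for general graphs, but is $n^{\Theta(1)}$ for perfect graphs, where the clique relaxation is exact.**

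## I. Introduction

Links that interfere with each other cannot be active together, so a wireless network must decide in every slot which links to serve. The permissible choices are the independent sets of a conflict graph. The authors in [1] showed that *maximum weight scheduling* (MWS), which solves a *maximum weighted independent set* (MWIS) problem with queue lengths as weights, is throughput optimal. Stability alone, however, says little about the buffer space that a network needs.

LP relaxations of the MWIS problem lead to message passing algorithms [2], [3]. Singh, Nedić and Srikant [4] raised the question of the delay performance of such algorithms. They added a quadratic penalty to the LP, solved the result by an accelerated gradient method, and drove the penalty towards zero. They also rounded LP solutions on bipartite graphs with a common random number. Their evidence on delay came from simulation. We show that these ingredients yield provably short queues when the penalty is made large.

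We consider traffic with bounded bursts [5] and arbitrarily varying rates. The rates stay within a fraction $1-\epsilon$ of the capacity region, and the arrivals at a link exceed its cumulative rate by at most $B$. If $\chi$ is the chromatic number, the arrivals of any window of $\lceil\chi B/\epsilon\rceil$ slots can be served in that many slots. Batching therefore gives queues of order $\chi B/\epsilon$. Backpressure, MWS and tracking policies have been analyzed in related adversarial models [6]–[9]. The general guarantees known to us either grow at least linearly with this window or have no polynomial bound in the network size.

The case $\epsilon=0$ is the *buffer minimization problem with conflicts*. The authors in [10] showed that on every graph an online algorithm can stay within a finite factor of the clairvoyant buffer size. They found this factor to be logarithmic for cliques, bounded it in terms of the diameter for trees, and left its growth for general graphs open. Paths were studied further in [11]. To our knowledge, neither a general polynomial upper bound nor a superlogarithmic lower bound has been published.

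The closest work to ours is that of Rote [12], who related buffer minimization to pursuing a target whose position is known only approximately. For polyhedral speed constraints the pursuer stays within a bounded distance. In the Euclidean plane the distance can grow as $t^{1/3}$. Our lower bounds build on the idea behind this planar phenomenon. The difficulty is to reproduce it in a small conflict graph, all of whose queues the scheduler observes.

### A. Our Contribution

Let $n$ be the number of links. We prove the following for the traffic described above.

1) On every conflict graph, a centralized algorithm that knows neither $B$ nor $\epsilon$ keeps all queues below $14B\sqrt{\chi\log_2 n/\epsilon}$. Without time sharing inside slots, the bound increases by $n$ (Theorem 4.1).
2) On bipartite graphs of maximum degree $\Delta$, one accelerated gradient step per slot gives a time-averaged queue length of $O((B+\Delta)/\sqrt\epsilon)$ per link. No time scale separation is assumed. The links know their sides and $B,\epsilon,\Delta$, and they share a clock and random numbers (Theorem 4.2).
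3) There are bounded-degree graphs with $O(\log^2(1/\epsilon))$ links on which every online algorithm has queues of order at least $B/(\sqrt\epsilon\log(1/\epsilon))$. At $\epsilon=0$, queues of size $B\exp(n^{1-o(1)})$ can be forced. Thus buffer minimization with conflicts has no polynomial competitive ratio (Theorem 5.1).
4) At $\epsilon=0$ and with $B$ known, queues of size $Bn^{O(n)}$ suffice on all graphs. On perfect graphs with clique number $\omega$, size $O(Bn\omega)$ suffices (Theorem 4.3). Size $\Omega(B\sqrt n)$ is necessary already on the square grid (Theorem 5.2).

## II. Wireless Scheduling Problem

### A. Network Model

The conflict graph $(\mathcal V,\mathcal E)$ has $n\ge2$ nodes, which we call links. Link $i$ has neighbor set $\mathcal N_i$ and degree $d_i\le\Delta$. A *schedule* is the indicator vector of an independent set, and the capacity region $\mathcal P$ is the convex hull of the schedules. If $p\in\mathcal P$ and $0\le p'\le p$, then $p'\in\mathcal P$. Also $\mathbf 1/\chi\in\mathcal P$. Vector inequalities, minima and $[\cdot]_+$ are taken coordinatewise.

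Let $a(t)\in\mathbb R_+^{\mathcal V}$ be the arrivals and $x(t)$ the service offered in slot $t$. Starting from $q(0)=0$,

$$q(t)=[q(t-1)-x(t)]_++a(t). \tag{1}$$

Equivalently,

$$q_i(t)=\max_{1\le s\le t}\Big(\sum_{u=s}^t a_i(u)-\sum_{u=s+1}^t x_i(u)\Big). \tag{2}$$

An *online* algorithm chooses $x(t)$ from $a(1),\dots,a(t-1)$ and its own random numbers. With *time sharing*, $x(t)$ may be any point of $\mathcal P$. Without it, $x(t)$ must be a schedule.

### B. Problem Formulation

Let $0\le\epsilon<1$ and $B\ge1$. An arrival sequence is *$(\epsilon,B)$-admissible* if there are rates $\lambda(t)\in(1-\epsilon)\mathcal P$ for which the reference queues

$$z(0)=0,\qquad z(t)=[z(t-1)-\lambda(t)]_++a(t) \tag{3}$$

satisfy $z(t)\le B\mathbf 1$ for all $t$. The rates may depend on the whole arrival sequence, and the algorithm sees neither $\lambda$ nor $z$. We want online algorithms whose queues are short for all admissible sequences.

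The *deficit* $e(t)=q(t)-z(t)$ satisfies

$$e(t)\le[e(t-1)+\lambda(t)-x(t)]_+. \tag{4}$$

The algorithm must control the deficit while observing it only up to the error $z(t)$.

*Remark 2.1:* The bound on bursts is essential. With independent random arrivals of fixed positive variance, a single queue already has mean length of order $1/\epsilon$.

## III. Penalized LP-Based Scheduling Algorithms

### A. The Penalized MWIS Problem

For weights $w\ge0$ and a penalty $T\ge1$, consider

$$\text{maximize}\quad \sum_i w_iy_i-\frac T2\sum_i y_i^2,\qquad\text{subject to}\quad y\in\mathcal P. \tag{5}$$

Within $[0,1]^{\mathcal V}$, the region $\mathcal P$ is described by the edge constraints for bipartite graphs and by the clique constraints for perfect graphs [13, Chapters 64 and 65]. For bipartite graphs, (5) is thus the penalized LP of [4].

Problem (5) finds the point $Ty$ of $T\mathcal P$ nearest to $w$. We use this formulation with other norms as well. Let $\|\cdot\|$ be either the $\ell_k$ norm with $k\ge2$, or a weighted Euclidean norm $(\sum_i\mu_ir_i^2)^{1/2}$. Put $\kappa=k-1$ in the first case and $\kappa=1$ in the second. Then

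$$\|r+z\|^2+\|r-z\|^2\le2\|r\|^2+2\kappa\|z\|^2 \tag{6}$$

for all $r,z$, by [14] and the parallelogram law respectively. Define

$$f(r)=\|[r]_+\|^2,\qquad \Phi_T(w)=\min_{y\in\mathcal P}f(w-Ty).$$

Both functions are convex and coordinatewise nondecreasing, and $\Phi_T$ is nonincreasing in $T$.

The next lemma shows that an error $z$ in the weights costs only $O(\kappa\|z\|^2)$, however large $w$ and $T$ are.

*Lemma 3.1:* For all $w,z\in\mathbb R^{\mathcal V}$ and $s\in T\mathcal P$,

$$f(w-z-s)\le\Phi_T(w-z)+2\big(f(w-s)-\Phi_T(w)\big)+2\kappa\|z\|^2 .$$

*Proof:* Let $r=w-s$. Since $f(r\pm z)\le\|[r]_+\pm z\|^2$, inequality (6) gives

$$f(r-z)+f(r+z)\le2f(r)+2\kappa\|z\|^2.$$

Feasibility of $s$ and convexity give $f(r+z)\ge\Phi_T(w+z)\ge2\Phi_T(w)-\Phi_T(w-z)$. Combining the two inequalities proves the lemma. ■

### B. An Algorithm for General Conflict Graphs

Here we use the $\ell_k$ norm with $k=\max\{2,\lceil\log_2n\rceil\}$. Then $\|r\|_\infty\le\|r\|\le2\|r\|_\infty$ and $\kappa\le\log_2n$. The penalty grows with the largest queue seen so far.

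**Algorithm PLP** (in slot $t$)

> 1. Set $T(t)=\max\{1,\ \frac12\max_{s<t}\|q(s)\|_\infty\}$.
> 2. Offer a service vector $x(t)\in\arg\min_{y\in\mathcal P}f\big(q(t-1)-T(t)y\big)$.

*Remark 3.1:* Like MWS, this algorithm optimizes over $\mathcal P$. We make no claim of computational efficiency on general graphs.

### C. A Distributed Algorithm for Bipartite Graphs

Let the graph have sides $\mathcal V_1,\mathcal V_2$, let $\epsilon>0$, and set

$$K=\lceil2/\epsilon\rceil,\qquad T=\big\lceil70(B+\Delta)\sqrt K\,\big\rceil .$$

A *frame* consists of $T$ slots and an *epoch* of $K$ frames. We use a weighted Euclidean norm whose weights $\mu_i>0$ are fixed during an epoch. The following subroutine turns demands $w\ge0$ into numbers of slots $s$. It runs for one frame and uses a fresh common random number $\gamma$, uniform on $[0,1)$.

**Algorithm AGP$(w,\mu)$** (at link $i$, for all $j\in\mathcal N_i$)

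> 1. Initialize $\theta_{ij}=\zeta_{ij}=0$. Write $H_{ij}=\frac{d_i}{2\mu_i}+\frac{d_j}{2\mu_j}$.
> 2. For $t=1,\dots,T$:
>    - $\eta_{ij}=\big((t-1)\theta_{ij}+2\zeta_{ij}\big)/(t+1)$;
>    - $v_i(t)=\min\big\{T,\ [w_i-\sum_{j}\eta_{ij}/(2\mu_i)]_+\big\}$;
>    - send $v_i(t)$ to the neighbors, together with $d_i,\mu_i,w_i$ if $t=1$;
>    - $\zeta_{ij}=\big[\zeta_{ij}+t\,(v_i(t)+v_j(t)-T)/(2H_{ij})\big]_+$;
>    - $\theta_{ij}=\big((t-1)\theta_{ij}+2\zeta_{ij}\big)/(t+1)$.
> 3. Set $\hat v_i=\frac{2}{T(T+1)}\sum_t t\,v_i(t)$, and compute each $\hat v_j$ likewise.
> 4. Charge each edge to the endpoint with the smaller product $\mu w$, breaking ties towards $\mathcal V_1$. Set $u_i=\big[\hat v_i-\sum_j[\hat v_i+\hat v_j-T]_+\big]_+$, summing over the edges charged to $i$.
> 5. Return $s_i=\lfloor u_i+\gamma\rfloor$ if $i\in\mathcal V_1$, and $s_i=\lceil u_i-\gamma\rceil$ if $i\in\mathcal V_2$.

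Let $A(m)$ be the arrivals in frame $m$. Each link carries its unserved demand $c_i$ from frame to frame. At the end of an epoch it moves this demand to a counter $Q_i$, which it drains by requesting an extra $T/K$ units per frame.

**Algorithm DPLP** (at link $i$, initially $Q_i=c_i=0$)

> 1. At the end of frame $m$, if $m\equiv1\pmod K$, set $Q_i=[Q_i-T]_++c_i$, then $c_i=0$ and $\mu_i=Q_i+T$.
> 2. Set $w_i(m)=c_i+A_i(m)+T/K$.
> 3. *Control channel, frame $m+1$:* compute $s(m)=\mathrm{AGP}(w(m),\mu)$, and set $c_i=[w_i(m)-s_i(m)]_+$.
> 4. *Data channel, frame $m+2$:* transmit in the first $s_i(m)$ slots if $i\in\mathcal V_1$, and in the last $s_i(m)$ slots if $i\in\mathcal V_2$.

### D. Comparison to Existing Solutions

Step 2 of AGP is a standard variant [15] of Nesterov's method, with the diagonal scaling of [4], [16]. Step 5 adapts the rounding of [4]. In [4] the penalty is a device for approximating MWS. Here it stays comparable to the queue lengths, so the error in Lemma 3.1 is paid only once per $T$ slots. Acceleration allows $T$ iterations per frame to reach the accuracy that this requires.

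Momentum and proximal terms have also been used to shorten queues in network utility maximization [17], [18]. Those results trade queue length against utility when the algorithm controls the injected traffic.

## IV. Analysis of the Proposed Algorithms

### A. Queue Lengths under Algorithm PLP

*Theorem 4.1:* Consider any conflict graph and any $(\epsilon,B)$-admissible arrivals.

1) If $\epsilon>0$, Algorithm PLP satisfies $\|q(t)\|_\infty\le14B\sqrt{\chi\log_2n/\epsilon}$ for all $t$.
2) If $\epsilon=0$, it satisfies $\|q(t)\|_\infty=O\big(B+(B^2t\log n)^{1/3}\big)$.
3) An online algorithm without time sharing achieves these bounds plus $n$.

*Proof:* Let $\delta=\epsilon/\chi$, $C=8\kappa B^2$ and $D(t)=\Phi_{T(t+1)}(e(t))^{1/2}$. We first show that

$$D(t)\le\Big[\sqrt{D(t-1)^2+C/T(t)}-\delta\Big]_+ . \tag{7}$$

Write $T,x,\lambda$ for the values in slot $t$, and $e$ for $e(t-1)$. Let $p$ attain $\Phi_T(e)$. Since $\lambda+\delta\mathbf 1\in\mathcal P$, the point

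$$p'=(1-1/T)\,p+(\lambda+\delta\mathbf 1)/T$$

lies in $\mathcal P$. Moreover $e+\lambda-x-Tp'=r-\delta\mathbf 1$, where

$$r=(1-1/T)(e-Tp)+(1/T)(e-Tx).$$

By (4) and $T(t+1)\ge T$, we get $D(t)\le\|[r-\delta\mathbf 1]_+\|$.

Apply Lemma 3.1 with $w=q(t-1)$, $z=z(t-1)$ and $s=Tx$. As $\|z\|\le2B$, it gives $f(e-Tx)\le\Phi_T(e)+C$. Convexity of $f$ then yields $f(r)\le D(t-1)^2+C/T$.

If $v=[r-\delta\mathbf 1]_+$ is nonzero, choose $y\ge0$ supported on the support of $v$, with dual norm one and $y\cdot v=\|v\|$. Then $\|y\|_1\ge1$, and so $\|[r]_+\|\ge y\cdot r\ge\|v\|+\delta$. This proves (7).

Fix $S\ge2$, and let $t_0$ be the first time with $\|q(t_0)\|_\infty\ge S$. Before $t_0$, or if there is no such time, all queues are below $S$. Since $a(t)\le z(t)\le B\mathbf 1$, we have $D(t_0)\le\|q(t_0)\|\le2(S+B)$.

For $t\ge t_0$, let $M(t)=\max_{s\le t}\|q(s)\|_\infty$. Then $T(t+1)=M(t)/2\ge S/2$ and $\|q(t)\|_\infty\le B+M(t)/2+D(t)$. Hence

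$$M(t)\le2B+2\max_{t_0\le s\le t}D(s). \tag{8}$$

For part 1, take $S=2B\sqrt{\kappa/\delta}$ and $D^*=2(S+B)$. For $t>t_0$ we have $C/T(t)\le2C/S=4\delta S\le2\delta D^*$. Thus (7) preserves the inequality $D\le D^*$, and (8) gives $M(t)\le4S+6B\le14B\sqrt{\kappa\chi/\epsilon}$.

For part 2, fix $t\ge1$ and take $S=(Ct)^{1/3}$. By (7), $D(s)^2\le4(S+B)^2+2S^2$ for $t_0\le s\le t$. Now apply (8).

For part 3, run PLP on virtual queues and emulate its service by Carathéodory's theorem, in the spirit of [19]. Maintain a vector $R\in n\mathcal P$, initially zero. In slot $t$, write $R+x(t)\in(n+1)\mathcal P$ as a nonnegative combination of at most $n+1$ schedules with total weight $n+1$. Some schedule $v$ has weight at least one. Use $v$, and replace $R$ by $R+x(t)-v\in n\mathcal P$. Since $0\le R\le n\mathbf 1$, the service offered to a link over any interval falls short of the virtual service by at most $n$. The claim follows from (2). ■

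### B. Queue Lengths under Algorithm DPLP

Write $\Omega=\sum_i\mu_i$.

*Lemma 4.1:* The output $s$ of AGP$(w,\mu)$ is an integer vector in $T\mathcal P$, and

$$\mathbb E\,f(w-s)\le\Phi_T(w)+\frac{4\Delta^2}{T^2}f(w)+\frac\Omega4 .$$

*Proof:* See the Appendix. ■

In particular $s_i+s_j\le T$ on every edge, so transmissions never collide.

*Theorem 4.2:* On every bipartite conflict graph, and for every fixed $(\epsilon,B)$-admissible arrival sequence with $\epsilon>0$, Algorithm DPLP satisfies

$$\limsup_{t\to\infty}\frac1{nt}\sum_{s=1}^t\sum_{i\in\mathcal V}\mathbb E\,q_i(s)\le12T=O\Big(\frac{B+\Delta}{\sqrt\epsilon}\Big).$$

*Proof:* We bound in turn the demand left over in an epoch, the counters $Q_i$, and the actual queues.

*Step 1: One epoch.* Condition on the history up to the choice of $\mu$ for the epoch. Replacing $\lambda(t)$ by $\min\{\lambda(t),z(t-1)\}$, we may assume that no service is wasted in (3). Put $Z(m)=z(mT)$. Since $\mathbf 1/2\in\mathcal P$ and $1/K\le\epsilon/2$,

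$$A(m)+(T/K)\mathbf 1=Z(m)-Z(m-1)+Tp(m)\quad\text{for some }p(m)\in\mathcal P.$$

Let $r(m)=[w(m)-Z(m)-s(m)]_+$. Let $r^-(m)=r(m-1)$, except that $r^-(m)=0$ in the first frame of the epoch. The demand carried into frame $m$ is at most $r^-(m)+Z(m-1)$. Therefore $w(m)-Z(m)\le r^-(m)+Tp(m)$, which implies

$$\Phi_T(w(m)-Z(m))\le f(r^-(m)),\qquad f(w(m))\le2f(r^-(m))+2(T+B)^2\Omega. \tag{9}$$

Suppose that $\mathbb Ef(r^-(m))\le T^2\Omega/64$. Then (9) gives $\mathbb Ef(w(m))\le9T^2\Omega$. Lemmas 3.1 and 4.1 now yield

$$\begin{aligned}\mathbb Ef(r(m))&\le\mathbb Ef(r^-(m))+\big(72\Delta^2+\tfrac12+2B^2\big)\Omega\\&\le\mathbb Ef(r^-(m))+72(B+\Delta)^2\Omega .\end{aligned}$$

Our choice of $T$ ensures $72K(B+\Delta)^2\le T^2/64$. By induction, throughout the epoch,

$$\mathbb Ef(r(m))\le T^2\Omega/64,\qquad\mathbb Ef(w(m))\le9T^2\Omega. \tag{10}$$

*Step 2: The counters.* After the last frame $m$ of the epoch, the leftover demand satisfies $c\le r(m)+B\mathbf 1$. As $B\le T/8$, (10) gives $\mathbb E\sum_i\mu_ic_i^2\le T^2\Omega/16$. The Cauchy–Schwarz inequality and $\mu_i\ge\max\{Q_i,T\}$ then give

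$$\mathbb E\sum_iQ_ic_i\le T\Omega/4,\qquad\mathbb E\sum_ic_i^2\le T\Omega/16.$$

The new counters $Q'_i=[Q_i-T]_++c_i$ satisfy $Q_i'^2\le(Q_i-T)^2+2Q_ic_i+c_i^2$. Using $\Omega=\sum_iQ_i+nT$, we obtain

$$\mathbb E\sum_iQ_i'^2\le\sum_iQ_i^2-T\sum_iQ_i+2nT^2.$$

Summing over epochs shows that the average of $\mathbb E\sum_iQ_i$ is at most $2nT$. Hence that of $\mathbb E\,\Omega$ is at most $3nT$. Next, $w_i\le w_i^2/(6T)+3T/2$ and $\sum_iw_i^2\le f(w)/T$. By (10), the average of $\mathbb E\sum_iw_i(m)$ over complete epochs is at most $6nT$.

*Step 3: The actual queues.* Define $U(m)=[U(m-1)-s(m-1)]_++A(m)$, with $U(0)=s(0)=0$. If $m$ is the $j$th frame of an epoch with counters $Q$, then

$$U(m)\le w(m)+[Q-(jT/K)\mathbf 1]_+.$$

This follows by induction. The extra demand $T/K$ covers the decrease of the last term in each frame. At $j=K$, the inequality gives $[U(m)-s(m)]_+\le Q'$, which starts the next epoch.

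The grant $s(m)$ is used in frame $m+2$, so a second induction gives $q((m+1)T)\le U(m)+A(m+1)$. A link receives at most $T+B\le2T$ units per frame. Hence $q(t)\le w(m)+Q+4T\mathbf 1$ throughout frame $m+2$, where $Q$ belongs to the epoch of frame $m$. By Step 2, the long-run average per link is at most $6T+2T+4T$. ■

### C. A Result for Full Load

When $\epsilon=0$, an exact LP with small coefficients can take the place of spare capacity. Let $h(c)=\max_{p\in\mathcal P}c\cdot p$.

*Theorem 4.3:* Suppose that $\mathcal P=\{p\ge0:c\cdot p\le h(c)\text{ for all }c\in\mathcal C\}$, where each $c\in\mathcal C$ is a nonnegative integer vector with $\|c\|_1\le W$. Given $B$, an online algorithm without time sharing ensures

$$\|q(t)\|_\infty\le(n+1)W(B+2)+B$$

for all $t$ and all $(0,B)$-admissible arrivals. One can take $W=\omega$ for perfect graphs and $W=n!$ for all graphs.

*Proof:* Let $T=(n+1)W(B+2)$. We maintain $[e(t)]_+\in T\mathcal P$, which implies the bound.

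Suppose this holds for $e=e(t-1)$, and let $u=[q(t-1)-(B+1)\mathbf 1]_+$. Then $u\le[e]_+\le u+(B+1)\mathbf 1$, and so $u/T\in\mathcal P$. The algorithm writes $u/T$ as a convex combination of at most $n+1$ schedules and uses a schedule $x$ of weight at least $1/(n+1)$. If $x_i=1$, then $u_i>0$ and hence $e_i>1$. Thus (4) gives

$$[e(t)]_+\le[e]_++\lambda(t)-x.$$

Fix $c\in\mathcal C$. If $c\cdot x=h(c)$, then $c\cdot[e(t)]_+\le c\cdot[e]_+\le Th(c)$. Otherwise $c\cdot x\le h(c)-1$ by integrality, and so $c\cdot u\le Th(c)-T/(n+1)$. In this case

$$c\cdot[e(t)]_+\le c\cdot u+W(B+1)+W\le Th(c).$$

The invariant is therefore preserved.

For perfect graphs, let $\mathcal C$ consist of the clique indicators. In general, $\mathcal P$ is full-dimensional and closed downwards, so every facet other than $p_i\ge0$ has a nonnegative normal. This normal is orthogonal to $n-1$ independent vectors with entries in $\{-1,0,1\}$. By Cramer's rule it can be chosen integral with entries at most $(n-1)!$. ■

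## V. Lower Bounds

We say that a graph *forces* queue length $L$ at $(\epsilon,B)$ if there is a random arrival sequence, admissible in every realization, under which every online algorithm has

$$\sup_t\mathbb E\|q(t)\|_\infty\ge L.$$

The algorithm may be randomized, may use time sharing, and may know the law of the arrivals. The arrivals do not react to its decisions.

### A. A Hard Traffic Pattern

Suppose that the links are partitioned into cliques. Call a schedule *full* if it contains a link from each of these cliques.

*Lemma 5.1:* Let $\alpha,\beta\in\mathbb R^{\mathcal V}$ and let $N\ge1$ be an integer. Suppose that for each integer $b\in[-N,N]$ there are points $x_b^+,x_b^-$ such that:

1) both are convex combinations of full schedules that maximize $(\beta+b\alpha)\cdot x$ among full schedules;
2) $\|x_b^+-x_b^-\|_\infty\le1/N$ and $\alpha\cdot(x_b^+-x_b^-)\ge1$.

Let $\Lambda=\max\{1,\max_b\|\beta+b\alpha\|_1\}$. If $B\ge2$ and $\epsilon\le1/(16(n+1)\Lambda)$, the graph forces queue length $BN^2/(32\|\alpha\|_1)$.

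*Proof:* Put $y_b=\beta+b\alpha+\Lambda\mathbf 1$. A schedule that is not full has fewer links than a full one, and the values of $\beta+b\alpha$ on two schedules differ by at most $\Lambda$. Hence

$$y_b\cdot x_b^\pm=h(y_b)\le(n+1)\Lambda.$$

*The arrivals.* In the first slot, $B$ units arrive at every link. The remaining time is divided into rounds of $\tau=\lfloor N(B-1)\rfloor\ge NB/4$ slots. Each round has a state $b$, initially zero, and an independent fair sign $\xi$.

Let $\underline x=\min\{x_b^+,x_b^-\}$. In every slot of the round, $(1-\epsilon)\underline x$ arrives. In the last slot, a burst $(1-\epsilon)\tau(x_b^\xi-\underline x)$ arrives as well. Afterwards the state moves to $b+\xi$ if $|b|<N$, and otherwise stays fixed. After every block of $N^2$ rounds, it is reset to zero.

These arrivals are admissible with $\lambda=(1-\epsilon)x_b^\xi$ throughout the round. Indeed, each reference queue starts the round at $B$, stays between $B-\tau/N\ge1$ and $B$, and returns to $B$ with the burst.

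*The drift.* Suppose that $\bar q=\sup_t\mathbb E\|q(t)\|_\infty$ is finite, and follow $Y=y_b\cdot q$ from round to round. A round changes $q$ to

$$q'=q+(1-\epsilon)\tau x_b^\xi-s,$$

where $s\in\tau\mathcal P$ is the service actually used. At fixed $b$, this changes $Y$ by at least $-\epsilon\tau h(y_b)\ge-\tau/16$.

A move of the state adds $\xi\,\alpha\cdot q'$ to $Y$. The sign $\xi$ is independent of $(b,q,s)$, because it is revealed only after the last decision of the round. The conditional expectation of this addition is therefore

$$\tfrac12(1-\epsilon)\tau\,\alpha\cdot(x_b^+-x_b^-)\ge3\tau/8.$$

Let $J$ be the number of moves in a block and $b'$ the state before the reset. The martingale property gives $\mathbb EJ=\mathbb Eb'^2$. Either $J=N^2$ or $|b'|=N$, so $\mathbb EJ\ge N^2/2$. The reset lowers $\mathbb EY$ by at most $N\|\alpha\|_1\bar q$. Thus every block raises $\mathbb EY$ by at least

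$$\tau N^2/8-N\|\alpha\|_1\bar q.$$

Since $\mathbb EY\le\|y_0\|_1\bar q$ after every block, this quantity cannot be positive. Hence $\bar q\ge\tau N/(8\|\alpha\|_1)\ge BN^2/(32\|\alpha\|_1)$. ■

*Remark 5.1:* Fractional arrivals are not essential. By (2), rounding cumulative arrivals down changes each queue by less than one under any fixed service sequence.

### B. Conflict Graphs of Bounded Degree

We need $N$ to be very large compared with $n$. A circuit that squares a number supplies exponentially many faces of the required kind. However, the rate of a link representing the last bit of that number would reveal the sign $\xi$. We avoid this by additive secret sharing: the number is split into three shares, and no link depends on more than two of them.

*Theorem 5.1:* There is a constant $c>0$ such that the following hold for all $B\ge2$.

1) For every $\epsilon\in(0,1/2]$, some graph with maximum degree at most 19 and $O(\log^2(1/\epsilon))$ links forces queue length $cB/(\sqrt\epsilon\log(1/\epsilon))$ at $(\epsilon,B)$.
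2) For every large $n$, some graph with maximum degree at most 19 and $n$ links forces queue length $B\exp\big(cn/(\log n\log\log n)\big)$ at $(0,B)$.

*Proof:* Let $m\ge3$ and $N=2^{m-3}$. Take a Boolean circuit whose inputs are three $m$-bit numbers $s_1,s_2,s_3$. It consists of three separate subcircuits, which compute

$$s_1(s_1+2s_2),\qquad s_2(s_2+2s_3),\qquad s_3(s_3+2s_1).$$

These outputs sum to $\sigma^2$, where $\sigma=s_1+s_2+s_3$. Inserting copy gates, we may assume that fan-in and fan-out are at most two. This increases the size by a constant factor, and every gate still depends on at most two shares.

We turn the circuit into a graph by the standard consistency construction [20]. Each input bit becomes a clique of two links, one for each value. Each gate becomes a clique with one link for each assignment to its inputs. A link of a gate also conflicts with those links of a predecessor whose output disagrees with the assignment. Degrees are at most $3+2\cdot4+2\cdot4=19$. Full schedules correspond exactly to evaluations of the circuit.

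On full schedules, each input or output bit is a sum of at most four coordinates. Using binary place values, we obtain vectors $\alpha,\beta$ with $\|\alpha\|_1\le24N$ and $\|\beta\|_1=O(N^2)$ such that

$$\alpha\cdot x=\sigma,\qquad(\beta+b\alpha)\cdot x=(3N+b+\tfrac12)\,\sigma-\tfrac12\sigma^2 .$$

Over the integers, the last expression is maximized at $\sigma=3N+b$ and $\sigma=3N+b+1$.

For either value of $\sigma$, choose $s_1,s_2$ independently and uniformly from $\{0,\dots,N-1\}$, and put $s_3=\sigma-s_1-s_2$. Then $2\le s_3\le4N+1<2^m$. Let $x_b^-$ and $x_b^+$ be the mean schedules for the smaller and the larger value of $\sigma$. Clearly $\alpha\cdot(x_b^+-x_b^-)=1$.

The law of $(s_1,s_2)$ is the same in both cases. Given either $s_1$ or $s_2$ alone, $s_3$ is uniform on an interval of $N$ integers, and this interval shifts by one between the two cases. The law of any pair of shares thus changes by at most $1/N$ in total variation. Every link depends on at most two shares, so $\|x_b^+-x_b^-\|_\infty\le1/N$.

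By Lemma 5.1, the graph forces queue length $BN/768$ whenever $\epsilon\le c_1/(nN^2)$, where $c_1>0$ is an absolute constant.

For part 1, schoolbook multiplication gives $n=O(m^2)$. Take $N$ to be the largest power of two not exceeding $c_2/(\sqrt\epsilon\log(1/\epsilon))$, for a small constant $c_2$. If this quantity is below one, a single burst of size $B$ already proves the claim.

For part 2, multiplication has Boolean circuits of size $O(m\log m\log\log m)$ [21]. We can therefore take $m=\Omega(n/(\log n\log\log n))$ and pad the graph with isolated links. ■

The graphs in part 1 have $\chi\le20$. Theorems 4.1 and 5.1 therefore determine their optimal queue length up to logarithmic factors in $1/\epsilon$. At full load, Theorems 4.3 and 5.1 show that the worst-case ratio to the clairvoyant buffer size is $\exp(n^{1\pm o(1)})$.

### C. A Grid Conflict Graph

*Theorem 5.2:* For $B\ge2$, the square grid conflict graph with $n$ links forces queue length $\Omega(B\sqrt n)$ at $(0,B)$.

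*Proof:* Let $J=2N+1$ and $k=J+N$. For $0\le j\le J$ and $1\le i\le k$, let $R_{j,i}$ be the grid point $(2i+j,\,j)$ and $L_{j,i}$ the point $(2i+j+1,\,j)$. These points fit in a grid of side $O(N)$. We send traffic only to them and work in the subgraph they induce.

The neighbors of $L_{j,i}$ are $R_{j,i}$, $R_{j,i+1}$, $R_{j+1,i}$ and $R_{j-1,i+1}$, where these exist. Partition the links into the cliques $\{L_{j,i},R_{j,i}\}$. A full schedule is then a 0–1 array $c_{j,i}$, recording the states of the links $L_{j,i}$, with

$$c_{j,i}\le c_{j,i+1},\qquad c_{j-1,i}\le c_{j,i}\le c_{j-1,i+1}.$$

The last two inequalities imply that $t_j=\sum_i(c_{j,i}-c_{j-1,i})$ lies in $\{0,1\}$. Define

$$\alpha\cdot x=\sum_{j=1}^Jt_j=\sum_i(c_{J,i}-c_{0,i}),\qquad\beta\cdot x=\sum_{j=1}^J(N+1-j)\,t_j .$$

Then $\|\alpha\|_1=2k\le8N$.

For integers $0\le\ell\le J$ and $J<g\le J+N$, set $c_{j,i}=1$ exactly when $i+\min\{j,\ell\}\ge g$. This is a full schedule, with $t_j=1$ exactly for $j\le\ell$. It maximizes $(\beta+b\alpha)\cdot x$ among full schedules when $\ell=N+b$ or $\ell=N+b+1$.

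Let $x_b^-$ and $x_b^+$ be the averages over $g$ for these two values of $\ell$. Increasing $\ell$ by one raises $\alpha\cdot x$ by one, and changes any given coordinate for at most one of the $N$ values of $g$. Lemma 5.1 therefore applies and gives queue length $BN/256$, with $N=\Omega(\sqrt n)$. ■

## VI. Conclusion

Under bounded bursts, a large penalty in the MWIS problem gives queues of order $\epsilon^{-1/2}$, and no online algorithm improves this exponent on all bounded-degree graphs. On bipartite graphs, the same order holds for the average queue with one message exchange per slot. At full load, exactness of the clique relaxation reduces the worst-case cost of not knowing the future from nearly exponential to polynomial. We have not determined the best exponent of $\epsilon$ within bipartite graphs, the best dependence on $\chi$, or the exact polynomial for perfect graphs.

## Appendix: Proof of Lemma 4.1

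*The gradient iterations.* We follow the usual primal-dual analysis of accelerated methods [15]. For $v\in[0,T]^{\mathcal V}$ and $\theta\in\mathbb R_+^{\mathcal E}$, let

$$g(v)=\sum_i\mu_i(w_i-v_i)^2,\qquad L(v,\theta)=g(v)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(v_i+v_j-T),$$

and let $V(\theta)=\min_vL(v,\theta)$. If $p$ attains $\Phi_T(w)$, then $v=\min\{w,Tp\}$ lies in $T\mathcal P$ and has $g(v)=\Phi_T(w)$. Hence $V(\theta)\le\Phi_T(w)$ for all $\theta\ge0$.

Write $\eta_t,\zeta_t,\theta_t$ for the vectors computed in iteration $t$, and put $\|\theta\|_H^2=\sum_{(i,j)}H_{ij}\theta_{ij}^2$. The vector $v(t)$ minimizes $L(\cdot,\eta_t)$. Thus $\ell_t=L(v(t),\cdot)$ is the tangent of the concave function $V$ at $\eta_t$. Coordinate $i$ of the minimizer is $1/(2\mu_i)$-Lipschitz in $\sum_j\theta_{ij}$. The Cauchy–Schwarz inequality over the $d_i$ edges at each link therefore gives

$$\ell_t(\theta)-\tfrac12\|\theta-\eta_t\|_H^2\le V(\theta)\le\ell_t(\theta).$$

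Let $\pi_t=t/2$ and $\Pi_t=t(t+1)/4$. Then

$$\Pi_t\theta_t=\Pi_{t-1}\theta_{t-1}+\pi_t\zeta_t,\qquad\theta_t-\eta_t=\frac{\pi_t}{\Pi_t}(\zeta_t-\zeta_{t-1}),\qquad\pi_t^2\le\Pi_t.$$

Moreover, $\zeta_t$ maximizes $\pi_t\ell_t(\zeta)-\frac12\|\zeta-\zeta_{t-1}\|_H^2$ over $\zeta\ge0$. Consequently, for every $\theta\ge0$,

$$\begin{aligned}\Pi_tV(\theta_t)&\ge\Pi_{t-1}V(\theta_{t-1})+\pi_t\ell_t(\zeta_t)-\tfrac12\|\zeta_t-\zeta_{t-1}\|_H^2\\&\ge\Pi_{t-1}V(\theta_{t-1})+\pi_t\ell_t(\theta)-\tfrac12\|\theta-\zeta_{t-1}\|_H^2+\tfrac12\|\theta-\zeta_t\|_H^2 .\end{aligned}$$

Summing over $t=1,\dots,T$ and using convexity of $L(\cdot,\theta)$, we obtain

$$L(\hat v,\theta)\le\Phi_T(w)+2\|\theta\|_H^2/T^2\qquad\text{for all }\theta\ge0. \tag{11}$$

*Restoring feasibility.* On each violated edge, Step 4 of AGP reduces one endpoint by at least the violation, or to zero. Since $0\le\hat v\le T\mathbf 1$, we get $u\in T\mathcal P$. Reducing coordinate $i$ raises $g$ by at most $2\mu_iw_i$ per unit.

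Set $\theta_{ij}=2\min\{\mu_iw_i,\mu_jw_j\}$ on violated edges and $\theta_{ij}=0$ elsewhere. Then $g(u)\le L(\hat v,\theta)$, and

$$\|\theta\|_H^2\le\sum_id_i\cdot\frac{d_i}{2\mu_i}\cdot4\mu_i^2w_i^2\le2\Delta^2f(w).$$

By (11), $g(u)\le\Phi_T(w)+4\Delta^2f(w)/T^2$.

*Rounding.* Each $s_i$ is an integer in $[0,T]$ with mean $u_i$ and variance at most $1/4$. On every edge, $s_i+s_j<u_i+u_j+1\le T+1$, so $s\in T\mathcal P$. Finally, $\mathbb Ef(w-s)\le\mathbb Eg(s)\le g(u)+\Omega/4$. ■
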